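\documentclass[11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.5cm]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\gdiam}{gdiam}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\id}{id}

\title{Sharp Bounds for Random Shadows in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Black and Criado bounded the expected number of vertices of a random planar shadow of a polytope in $\R^n$ in terms of its geometric diameter and edge lengths. We strengthen their theorem to a bound that is exact for simple polytopes and can be exponentially smaller. It improves their bound $O(n^2/\delta)$ under the $\delta$-distance property to the optimal $O(n^{3/2}/\delta)$, which settles a problem they posed, and it saves a factor of $n$ for bounded subdeterminants. We also treat shadows of every dimension $k$. The worst expected number of vertices is $\Theta(R\sqrt{n/k})^{k-1}$ when the geometric diameter is at most $R\geq 2$ times the least distance between vertices. It is $\Theta(n^{3/2}/(k\delta))^{k-1}$ for simple polytopes with the $\delta$-distance property, for all $\delta\leq 1/(144\sqrt n)$.
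\end{abstract}

\maketitle

\section{Introduction}

A $k$-dimensional shadow of a polytope $P\subseteq\R^n$ is its orthogonal projection onto a $k$-dimensional subspace. The vertices of the shadow record the optimal solutions of a linear program whose objective ranges over that subspace. For $k=2$, their number bounds the length of the path followed by the shadow simplex method \cite{GassSaaty}. Shadows of higher dimension arise in optimization with several objectives and in compressed sensing \cite{DonohoTanner}.

Most bounds on shadows require the polytope to be random \cite{Borgwardt} or randomly perturbed \cite{SpielmanTeng,KelnerSpielman,ByTheBook}. Here the polytope is fixed and only the subspace is random. For $2\leq k\leq n$, write $s_k(P)$ for the expected number of vertices of the shadow on a uniformly random $k$-dimensional subspace. All polytopes have dimension at least $2$. Building on \cite{KelnerSpielman}, Black and Criado \cite[Theorem 1.1]{BlackCriado} proved that
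\begin{equation}\label{eq:BC}
\frac{2}{M}\gdiam(P)\leq s_2(P)\leq \frac{O(\sqrt n)}{m}\gdiam(P),
\end{equation}
where $\gdiam$ is the Euclidean diameter and all edge lengths lie in $[m,M]$.

Our first result shows that the vertices in \eqref{eq:BC} may be replaced by other points, which need not form a polytope with the same edges. A \textbf{displacement} is any map $u\colon V(P)\to\R^n$ on the vertex set. The \textbf{stretch} of an edge $vv'$ and the \textbf{width} of $u$ are
\[
\ell_u(vv')=\frac{\ip{u(v)-u(v')}{v-v'}}{\|v-v'\|}
\qquad\text{and}\qquad
W(u)=\sqrt{2\pi}\,\E\ip{G}{u(v_G)}.
\]
Here $G$ is a standard Gaussian vector, and $v_G$ is the almost surely unique vertex maximizing $\ip{G}{\cdot}$.

\begin{theorem}\label{thm:planar}
Let $u$ be a displacement of a polytope $P\subseteq\R^n$ whose least and greatest stretches are $m_u>0$ and $M_u$. Then
\[
\frac{2}{M_u}W(u)\leq s_2(P)\leq\frac{2}{m_u}W(u)\leq\frac{\sqrt{2\pi n}}{m_u}\gdiam\big(u(V(P))\big).
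\]
Moreover, $W(\id)\geq\gdiam(P)$. If $P$ is simple, then the first two inequalities are equalities for some $u$.
\end{theorem}

The choice $u=\id$ recovers both sides of \eqref{eq:BC}. Other choices can be exponentially better, even when \eqref{eq:BC} is optimized over all polytopes with the normal fan of $P$ (Proposition \ref{prop:gap}).

For $k\geq3$, no function of $n$ and $\gdiam(P)/m$ bounds $s_k(P)$ (Proposition \ref{prop:stacked}). The upper bound in \eqref{eq:BC} does extend once $m$ is replaced by the least distance $\mu(P)$ between two vertices. Let $\omega(P)=\E\max_{x\in P}\ip{G}{x}$ be the Gaussian width.

\begin{theorem}\label{thm:primal}
For every polytope $P\subseteq\R^n$ and every $2\leq k\leq n$,
\[
s_k(P)\leq 2\left(4+\frac{8\,\omega(P)}{\mu(P)\sqrt{k-1}}\right)^{k-1}
\leq 2\left(8\sqrt{\frac{n}{k-1}}\cdot\frac{\gdiam(P)}{\mu(P)}\right)^{k-1}.
\]
\end{theorem}

Up to the constant in the base, the last bound is optimal in all three parameters.

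\begin{theorem}\label{thm:primaltight}
For all $n\geq2$ and $R\geq2$, there is a polytope $P\subseteq\R^n$ with $\gdiam(P)/\mu(P)\leq R$ such that, for every $2\leq k\leq n$,
\[
s_k(P)\geq\frac12\left(\frac{R}{16}\sqrt{\frac{n}{k-1}}\right)^{k-1}.
\]
\end{theorem}

The two main applications of \eqref{eq:BC} in \cite{BlackCriado} are unaffected by passing from $m$ to $\mu(P)$. Distinct lattice points are at distance at least $1$, and distinct vertices of a polytope in standard form have distinct supports. Both applications therefore extend to every $k$.

\begin{cor}
Suppose that $P$ is a lattice polytope in $[0,K]^n$, or that $P=\{x\in\R^n: Ax=b,\ x\geq0\}$ is a polytope whose nonzero vertex coordinates all lie in $[t,Kt]$ for some $t>0$. Then $s_k(P)\leq 2(8nK/\sqrt{k-1})^{k-1}$.
\end{cor}

A related bound of Moitra and O'Donnell \cite{MoitraODonnell} gives $O_k(n^{2(k-1)})$ expected Pareto optima for a subset of $\{0,1\}^n$ with $k$ smoothed objectives of bounded density.

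We turn to parameters of the normal fan. A full dimensional polytope has the \textbf{$\delta$-distance property} if every vertex lies on $n$ facets whose unit outer normals are each at distance at least $\delta>0$ from the span of the other $n-1$. This parameter governs the diameter bounds in \cite{Bonifas,BrunschRoglin,DadushHahnle}. For simple polytopes, Black and Criado proved $s_2(P)=O(n^2/\delta)$. They showed that a prism over the permutahedron has $s_2(P)=\Theta(n^{3/2}/\delta)$ with $\delta=\Theta(1/\sqrt n)$. They suspected that their upper bound was the true order and left the question open. We show that the true order is that of their example.

\begin{theorem}\label{thm:dual}
Let $P\subseteq\R^n$ be a polytope with $f$ facets and the $\delta$-distance property. Then
\[
s_2(P)\leq\sqrt{2\pi}\,\frac{n}{\delta}\min\big\{\sqrt n,\sqrt{2\ln f}\big\}.
\]
If $P$ is also simple, then for every $2\leq k\leq n$,
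\[
s_k(P)\leq2\left(\frac{7n^{3/2}}{(k-1)\delta}\right)^{k-1}.
\]
\end{theorem}

\begin{theorem}\label{thm:dualtight}
There is an absolute constant $c>0$ with the following property. For all $n\geq2$ and $0<\delta\leq1/(144\sqrt n)$, some simple polytope $P\subseteq\R^n$ with the $\delta$-distance property satisfies
\[
s_k(P)\geq\left(\frac{c\,n^{3/2}}{k\delta}\right)^{k-1}\qquad\text{for every }2\leq k\leq n.
\]
\end{theorem}

For integer matrices with subdeterminants bounded by $\Delta$, the bound in \cite{BlackCriado} is $O(n^3\Delta^2)$. Theorem \ref{thm:planar} removes a full factor of $n$.

\begin{cor}\label{cor:subdet}
Let $P=\{x\in\R^n:Ax\leq b\}$ be a full dimensional polytope, where $A$ is integral and all its subdeterminants are at most $\Delta$ in absolute value. Then $s_2(P)=O(n^2\Delta^2)$. For totally unimodular $A$, this is $O(n^2)$.
\end{cor}

Section \ref{sec:primal} contains the proofs of Theorems \ref{thm:planar}, \ref{thm:primal} and \ref{thm:primaltight}. The results on $\delta$ and $\Delta$ are proved in Section \ref{sec:dual}.

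\section{Average Shadows for Bounded Width and Separated Vertices}\label{sec:primal}

For a polyhedral cone $C$, let $\alpha(C)$ be its standard Gaussian measure within its linear span. For a face $F$ of $P$, let $N_F$ be its outer normal cone in $\R^n$. The external angle of $F$ is $\gamma(F)=\alpha(N_F)$, and its internal angle at a vertex $v$ is $\beta(v,F)=\alpha(\cone(F-v))$. Put
\[
\Lambda_i=\sum_{\dim F=i}\ \sum_{v\in V(F)}\beta(v,F)\gamma(F).
\]
Affentranger and Schneider \cite{AffentrangerSchneider} proved that $s_k(P)=2(\Lambda_{k-1}+\Lambda_{k-3}+\cdots)$ for $k\leq\dim P$. For larger $k$ we have $s_k(P)=s_{\dim P}(P)$. Hence
\begin{equation}\label{eq:AS}
s_2(P)=2\sum_{e\text{ edge}}\gamma(e)
\qquad\text{and}\qquad
s_k(P)\leq2\sum_{i=0}^{k-1}\Lambda_i .
\end{equation}

Our upper bounds come from translating the normal cones and tracking their measure. This idea is central to the work of Dadush and H\"ahnle \cite{DadushHahnle}, who used it with an exponential distribution. We start with its infinitesimal Gaussian form, a standard instance of the divergence theorem.

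\begin{lem}\label{lem:flux}
Let $C\subseteq\R^r$ be a full dimensional polyhedral cone with facets $C_i$ and inner unit normals $\nu_i$. Let $\varphi$ be the standard Gaussian density on $\R^r$. Then
\[
\sqrt{2\pi}\int_C x\,\varphi(x)\,dx=\sum_i\alpha(C_i)\,\nu_i .
\]
\end{lem}

\begin{proof}
Since $x\varphi(x)=-\nabla\varphi(x)$, the integral equals $\sum_i\nu_i\int_{C_i}\varphi$. On a linear hyperplane, $\sqrt{2\pi}\,\varphi$ is the standard Gaussian density of that hyperplane.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:planar}]
The facets of $N_v$ are the cones $N_{vv'}$ of the edges at $v$, with inner unit normals $\nu_{vv'}=(v-v')/\|v-v'\|$. Apply Lemma \ref{lem:flux} to $N_v$, take the inner product with $u(v)$, and sum over $v$. Each edge occurs once for each endpoint, so
\begin{equation}\label{eq:identity}
W(u)=\sum_{e\text{ edge}}\gamma(e)\,\ell_u(e).
\end{equation}
Together with \eqref{eq:AS}, this gives the first two inequalities. The third follows because $G$ is symmetric and $\E\|G\|\leq\sqrt n$, so that
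\begin{equation}\label{eq:width}
\E\max_v\ip{G}{u(v)}=\frac12\,\E\max_{v,v'}\ip{G}{u(v)-u(v')}\leq\frac{\sqrt n}{2}\gdiam\big(u(V(P))\big).
\end{equation}
For any $p,q\in P$ we have $W(\id)\geq\sqrt{2\pi}\,\E\max\{\ip Gp,\ip Gq\}=\|p-q\|$.

If $P$ is simple, the vectors $\nu_{vv'}$ at each vertex $v$ are linearly independent. We may then choose $u(v)$ to have inner product $1$ with all of them, which gives $m_u=M_u=2$.
\end{proof}

For $u=\id$, identity \eqref{eq:identity} equates two classical expressions for the first intrinsic volume. For $k\geq3$ one might try higher intrinsic volumes in the same way. That would require a lower bound on the volumes of faces, and well separated vertices do not provide one. Instead, we move the normal cones a positive distance apart and thicken them.

We use an inequality of McMullen \cite{McMullen} in the Gaussian form given by Vitale \cite{Vitale}: every finite set $S\subseteq\R^n$ satisfies
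\begin{equation}\label{eq:Wills}
\E\exp\Big(\max_{x\in S}\big(\ip Gx-\tfrac12\|x\|^2\big)\Big)\leq\exp\Big(\E\max_{x\in S}\ip Gx\Big).
\end{equation}
Let $\chi_i$ denote the norm of a standard Gaussian vector in $\R^i$, with $\chi_0=0$, and let $B^n$ be the unit ball.

\begin{lem}\label{lem:packing}
For every $t>0$,
\[
\sum_{i\geq0}\Lambda_i\Pr[\chi_i\leq t]=\sum_{v\in V(P)}\Pr[G\in N_v+tB^n]\leq\exp\left(\frac{2t\,\omega(P)}{\mu(P)}\right).
\]
\end{lem}

\begin{proof}
The equality is the conic Steiner formula (see \cite{McCoyTropp}), whose proof we recall. Nearest point projection onto $N_v$ tiles $\R^n$ by the orthogonal sums $N_F+\cone(F-v)$, where $F$ runs over the faces containing $v$. On such a tile, the distance to $N_v$ is the norm of the second summand. The tile therefore contributes $\gamma(F)\beta(v,F)\Pr[\chi_{\dim F}\leq t]$ to $\Pr[G\in N_v+tB^n]$.

For the inequality, let $\lambda=2t/\mu(P)$ and $D_v=\lambda v+N_v+tB^n$. Take distinct vertices $v,v'$ and let $\nu=(v-v')/\|v-v'\|$. The function $\ip{\nu}{\cdot}$ is at least $\lambda\ip{\nu}{v}-t$ on $D_v$ and at most $\lambda\ip{\nu}{v'}+t$ on $D_{v'}$. Since $\lambda\|v-v'\|\geq2t$, the sets $D_v$ have disjoint interiors. Hence
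\[
\sum_v\Pr[G\in N_v+tB^n]=\sum_v\int_{D_v}\varphi(y-\lambda v)\,dy\leq\int_{\R^n}\max_v\varphi(y-\lambda v)\,dy .
\]
The last integral is the left side of \eqref{eq:Wills} for $S=\lambda V(P)$, so it is at most $e^{\lambda\omega(P)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:primal}]
Put $j=k-1$, $\rho=2\omega(P)/\mu(P)$ and $t=j/(\rho+\sqrt j)$. The probability $\Pr[\chi_i\leq t]$ decreases with $i$, so \eqref{eq:AS} and Lemma \ref{lem:packing} give
\[
s_k(P)\leq \frac{2e^{\rho t}}{\Pr[\chi_j\leq t]}.
\]
The ball of radius $t$ in $\R^j$ contains a cube of side $2t/\sqrt j$, whence
\[
\Pr[\chi_j\leq t]\geq\left(\frac{2t}{\sqrt{2\pi j}}\right)^{j}e^{-t^2/2}.
\]
As $t\leq\sqrt j$, we have $\rho t+t^2/2\leq j$. It follows that
\[
s_k(P)\leq2\left(e\sqrt{\pi/2}\,\big(1+\rho/\sqrt j\big)\right)^j.
\]
This proves the first bound, since $e\sqrt{\pi/2}<4$. By \eqref{eq:width}, both $1$ and $\rho/\sqrt j$ are at most $\sqrt{n/j}\,\gdiam(P)/\mu(P)$, which proves the second.
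\end{proof}

The next two examples compare these theorems with \eqref{eq:BC}. The first has $s_2(P)=O(n^2)$ by Corollary \ref{cor:subdet}, which we will derive from Theorem \ref{thm:planar}.

\begin{prop}\label{prop:gap}
For every even $n\geq4$, there is an $n$-dimensional polytope $P$ with a totally unimodular constraint matrix such that every polytope $P'$ with the same normal fan has $\gdiam(P')/m'\geq2^{\Omega(n)}$. Here $m'$ is the least edge length of $P'$.
\end{prop}

\begin{proof}
Write $n=2r-2$. In variables $x_1,\dots,x_r,z_2,\dots,z_{r-1}$, define $P$ by
\[
0\leq x_i\leq b_i,\qquad 0\leq z_i\leq d_i,\qquad x_{i-1}+x_i+x_{i+1}-z_i\leq c_i,
\]
where $b_i=3^i$, $c_i=3^{i+1}/2$ and $d_i=3^{r+1}$. The matrix is an interval matrix with signed unit rows and columns appended, so it is totally unimodular.

Each inequality is tight somewhere on $P$. After a translation, $P'$ is therefore given by the same system with tight right hand sides $b_i',c_i',d_i'$. Since the normal fans agree, a set of inequalities is simultaneously tight at some point of $P'$ if and only if this happens for $P$.

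Some point of $P$ has $x_{i-1}=b_{i-1}$, $x_i=b_i$ and $z_i=0$. Thus $b'_{i-1}+b'_i\leq c'_i$. Another point has $x_{i-1}=x_i=0$ and $x_{i+1}=b_{i+1}$, with the inequality for $c_i$ tight. Thus $c'_i\leq b'_{i+1}$. Consequently the $b_i'$ grow at least as fast as a Fibonacci sequence. Finally, the face $z=d$ of $P$ is the whole box $\prod_i[0,b_i]$. Considering its corners shows that $P'$ has a face that is a box with edge lengths $b'_1,\dots,b'_r$.
\end{proof}

\begin{prop}\label{prop:stacked}
There are $3$-dimensional polytopes with all edges of length at least $1$, geometric diameter less than $4$, and arbitrarily many vertices. Placed in $\R^n$, they have arbitrarily large $s_k$ for all $3\leq k\leq n$.
\end{prop}

\begin{proof}
Start with a thin tetrahedron whose vertices have first coordinates $0,1,2,3$. Suppose a triangular facet has vertices with first coordinates $0,a,3$, where $a\in\{1,2\}$. Its relative interior contains a point with first coordinate $3-a$. Move this point slightly beyond the facet without changing its first coordinate, and add it as a vertex. The three new edges have length at least $1$, the diameter stays below $4$, and one new facet has first coordinates $0,3-a,3$. The step can thus be repeated indefinitely.
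\end{proof}

\subsection{Tightness for Spherical Nets}

A shadow has many vertices when two random objectives from its subspace rarely have the same optimum. Both of our lower bounds use the following form of the second moment method.

Let $T\colon\R^k\to\R^n$ be either a uniformly random linear isometric embedding or a matrix of independent standard Gaussians. For unit vectors $\xi,\xi'\in\R^k$ at angle $\theta$, put $p_v(\theta)=\Pr[T\xi\in N_v,\ T\xi'\in N_v]$.

\begin{lem}\label{lem:collision}
With $j=k-1$ and $I_v=\int_0^\pi j\theta^{j-1}p_v(\theta)\,d\theta$, we have
\[
s_k(P)\geq\sum_{v\in V(P)}\frac{\gamma(v)^2}{I_v}\geq\Big(\sum_{v\in V(P)}I_v\Big)^{-1}.
\]
\end{lem}

\begin{proof}
Let $Y_v$ be the fraction of $S^{k-1}$ that $T$ maps into the interior of $N_v$. The image of $T$ is a uniformly random subspace. Vertices with $Y_v>0$ project to distinct vertices of the shadow on it.

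We have $\E Y_v=\gamma(v)$ and $\E Y_v^2=\E p_v(\Theta)$, where $\Theta$ is the angle between two independent uniform points of $S^{k-1}$. The density of $\Theta$ is proportional to $\sin^{j-1}\theta$, and
\[
\int_0^\pi\sin^{j-1}\theta\,d\theta\geq\int_0^\pi\sin^{j-1}\theta\,|\cos\theta|\,d\theta=\frac2j .
\]
Thus $\E Y_v^2\leq I_v$. By Cauchy--Schwarz, $\Pr[Y_v>0]\geq\gamma(v)^2/I_v$, which gives the first inequality. The second is Cauchy--Schwarz again, since $\sum_v\gamma(v)=1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:primaltight}]
Let $\varepsilon=2/R\leq1$, and let $P$ be the convex hull of an inclusion-maximal subset of $S^{n-1}$ with pairwise distances at least $\varepsilon$. Then $\gdiam(P)/\mu(P)\leq R$. For a unit vector $x$, an optimal vertex $v_x$ is a nearest vertex, so $\|x-v_x\|\leq\varepsilon$. The angle $\phi$ between them satisfies $\sin\phi\leq\varepsilon$ and $\cos\phi\geq1/2$.

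Take $T$ isometric and fix $0<\theta<\pi$. Then $X=T\xi$ is uniform on $S^{n-1}$, and $X'=T\xi'=X\cos\theta+Z\sin\theta$ with $Z$ a uniform unit vector in $X^\perp$. The pair $(X,X')$ is exchangeable, so
\begin{align*}
\sum_vp_v(\theta)=\Pr[v_X=v_{X'}]
&\leq2\Pr\big[\ip{X'}{v_X}\geq\ip{X}{v_X}\big]\\
&=2\Pr\big[\ip{Z}{v_X}\geq\tan(\theta/2)\ip{X}{v_X}\big].
\end{align*}
Given $X$, the variable $\ip{Z}{v_X}$ is distributed as $Z_1\sin\phi$, where $Z_1$ is one coordinate of a uniform unit vector in $\R^{n-1}$. The last event therefore requires $Z_1\geq\theta/(4\varepsilon)$. The standard cap estimate $\Pr[Z_1\geq t]\leq e^{-(n-1)t^2/2}$ and $n-1\geq n/2$ give
\[
\sum_vp_v(\theta)\leq2e^{-nR^2\theta^2/256}.
\]
Integrating, we obtain
\[
\sum_vI_v\leq2\,\Gamma(1+j/2)\left(\frac{16}{R\sqrt n}\right)^j\leq2\left(\frac{16\sqrt j}{R\sqrt n}\right)^j,
\]
and Lemma \ref{lem:collision} finishes the proof.
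\end{proof}

\section{Average Shadows for Well Conditioned Normal Cones}\label{sec:dual}

We now displace each vertex by a vector lying deep inside its own normal cone. The sum of the generators serves this purpose, as in \cite[Lemma 5]{DadushHahnle}. Recall that the dual basis $w_1,\dots,w_n$ of a basis $a_1,\dots,a_n$ is defined by $x=\sum_i\ip{w_i}{x}a_i$ for all $x$. The distance from $a_i$ to the span of the other basis vectors is $1/\|w_i\|$.

\begin{lem}\label{lem:basis}
Let $\mathcal A\subseteq\R^n$ be finite. Suppose that for every vertex $v$ of $P$, the set $\mathcal A\cap N_v$ contains a basis of $\R^n$ whose dual vectors have norm at most $\eta$. Then
\[
s_2(P)\leq\sqrt{2\pi}\,n\eta\;\E\max_{a\in\mathcal A}\ip Ga .
\]
\end{lem}

\begin{proof}
Set $u(v)=\eta(a_1+\dots+a_n)$, using the basis at $v$. For every unit vector $\nu$, the vector $u(v)-\nu$ has nonnegative coordinates $\eta-\ip{w_i}{\nu}$ in this basis, so it lies in $N_v$. Taking $\nu=\nu_{vv'}$ gives $\ip{u(v)}{\nu_{vv'}}\geq1$. Thus $m_u\geq2$, and Theorem \ref{thm:planar} yields $s_2(P)\leq W(u)$. Finally, $\ip{G}{u(v_G)}\leq n\eta\max_{a\in\mathcal A}\ip Ga$.
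\end{proof}

For larger $k$ we compare the angle of a cone with the angles of its facets, as Bonifas et al.\ \cite{Bonifas} did for vertex cones, and we iterate the comparison.

\begin{proof}[Proof of Theorem \ref{thm:dual}]
Apply Lemma \ref{lem:basis} to the unit facet normals with $\eta=1/\delta$. The expected maximum is at most $\E\|G\|\leq\sqrt n$. As a maximum of $f$ standard Gaussians, it is also at most $\sqrt{2\ln f}$. This proves the first bound.

Now let $P$ be simple, and let $F\subset F'$ be nonempty faces with $\dim F'=\dim F+1$. The cone $N_F$ is simplicial, and its facet $N_{F'}$ omits one unit generator $a$. This generator is at distance at least $\delta$ from the span of $N_{F'}$ and lies in all other facets of $N_F$. Apply Lemma \ref{lem:flux} within the span of $N_F$ and take the inner product with $a$. This gives
\[
\delta\,\gamma(F')\leq\sqrt{2\pi}\int_{N_F}\|x\|\,\varphi(x)\,dx\leq\sqrt{2\pi n}\;\gamma(F),
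\]
because the norm and the direction of a Gaussian vector are independent. By induction, every $i$-dimensional face $F$ containing a vertex $v$ has $\gamma(F)\leq(\sqrt{2\pi n}/\delta)^i\gamma(v)$. There are $\binom ni$ such faces at each vertex, and $\beta(v,F)\leq1$. Hence $\Lambda_i\leq\binom ni(\sqrt{2\pi n}/\delta)^i$. With $j=k-1$, we conclude from \eqref{eq:AS} that
\[
s_k(P)\leq2\left(\frac{\sqrt{2\pi n}}{\delta}\right)^j\sum_{i=0}^j\binom ni\leq2\left(\frac{e\sqrt{2\pi}\,n^{3/2}}{j\delta}\right)^j,
\]
and $e\sqrt{2\pi}<7$.
\end{proof}

We prove Corollary \ref{cor:subdet} next and supply the width estimate it needs afterwards.

\begin{proof}[Proof of Corollary \ref{cor:subdet}]
Let $\mathcal A$ be the set of rows of $A$. At each vertex, choose $n$ linearly independent tight rows. By Cramer's rule, their dual vectors have entries at most $\Delta$ in absolute value. Apply Lemma \ref{lem:basis} with $\eta=\sqrt n\,\Delta$, followed by Lemma \ref{lem:VC}.
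\end{proof}

\begin{lem}\label{lem:VC}
Let $\mathcal A\subseteq\mathbb Z^n$ be the set of rows of a matrix whose subdeterminants are at most $\Delta$ in absolute value. Then $\E\max_{a\in\mathcal A}\ip Ga=O(\sqrt n\,\Delta)$.
\end{lem}

\begin{proof}
We use Dudley's bound (see \cite[Sections 8.1 and 8.3]{Vershynin}): if a family $\mathcal S$ of subsets of $[n]$ has VC dimension at most $d$, where $d\geq1$, then $\E\max_{S\in\mathcal S}|\sum_{i\in S}G_i|=O(\sqrt{nd})$.

We may assume that $\Delta$ is a positive integer. For $t\in[\Delta]$, let $\mathcal S_t$ consist of the sets $\{i:a_i\geq t\}$ with $a\in\pm\mathcal A$. Suppose that $\mathcal S_t$ shatters a set $I$ of size $d\geq1$, and let $Q$ be the convex hull of the restrictions of $\pm\mathcal A$ to $I$. For any linear functional on $\R^I$, some restriction has entries at least $t$ where the functional has positive coefficients, and at most $t-1$ elsewhere. Hence $Q\supseteq[t-1,t]^I$. By multilinearity, any $d$ points of $Q$ have determinant at most $\Delta$ in absolute value.

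Using diagonal blocks of size $3$, choose a $0/1$ matrix of order $d-1$ with rows $b_1,\dots,b_{d-1}$ and determinant $2^{\lfloor(d-1)/3\rfloor}$. The points $t\mathbf 1$ and $t\mathbf 1-(0,b_i)$ lie in $Q$, so $t\,2^{\lfloor(d-1)/3\rfloor}\leq\Delta$. Thus $d\leq3+3\log_2(\Delta/t)$.

Every row can be written as $a=\sum_{t=1}^\Delta(\mathbf 1_{\{i:a_i\geq t\}}-\mathbf 1_{\{i:-a_i\geq t\}})$. Therefore
\[
\E\max_{a\in\mathcal A}\ip Ga\leq O(\sqrt n)\sum_{t=1}^\Delta\sqrt{1+\ln(\Delta/t)}=O(\sqrt n\,\Delta),
\]
where we used $\sum_{t=1}^\Delta\ln(\Delta/t)\leq\Delta$.
\end{proof}

\subsection{Lower Bounds from Subdivided Coxeter Fans}

To prove Theorem \ref{thm:dualtight}, we apply the edgewise subdivision \cite{EdelsbrunnerGrayson} to the chambers of the type $B$ Coxeter arrangement, with the generators of each chamber scaled to unit length.

Fix an integer $L\geq48$. For $x\in\R^n$, let $x^*_1\geq\dots\geq x^*_n$ be the absolute values of its coordinates in decreasing order, and set $x^*_{n+1}=0$. Define
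\[
y_p(x)=\sum_{q=p}^n\sqrt q\,(x^*_q-x^*_{q+1})\quad(1\leq p\leq n),\qquad y_{n+1}=0 .
\]
These functions are continuous, invariant under signed permutations, and linear on each chamber. It therefore suffices to compute in the chamber $x_1\geq\dots\geq x_n\geq0$. There
\begin{equation}\label{eq:expand}
x=\sum_{p=1}^n\big(y_p(x)-y_{p+1}(x)\big)\,r_p,\qquad r_p=\frac{e_1+\dots+e_p}{\sqrt p}.
\end{equation}
The map $x\mapsto(y_1,\dots,y_n)$ is triangular with determinant $\sqrt{n!}$. The coefficients of each $y_p$ are nonnegative and sum to $\sqrt n$.

Cut every chamber along the zero sets of the functions
\begin{equation}\label{eq:cuts}
y_p-y_q-\frac{l}{L}\,y_1\qquad(1\leq p<q\leq n,\quad l=0,1,\dots,L).
\end{equation}
On the slice $L=y_1\geq y_2\geq\dots\geq y_n\geq0$, this is the standard edgewise subdivision into $L^{n-1}$ simplices. In $y$-coordinates, each simplex has vertices
\[
z,\quad z+e_{\sigma(2)},\quad\dots,\quad z+e_{\sigma(2)}+\dots+e_{\sigma(n)}
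\]
for some integer point $z$ and some permutation $\sigma$ of $\{2,\dots,n\}$. Its barycentric coordinates are, up to sign, functions from \eqref{eq:cuts}. We call the vertices of the simplex, viewed in $x$-coordinates, the \textbf{generators} of the cone over it.

\begin{lem}\label{lem:construction}
These $2^nn!\,L^{n-1}$ cones are the vertex normal cones of a simple polytope $P_L$. The generators $a_1,\dots,a_n$ of each cone and their dual vectors satisfy
\[
\|a_i\|\leq L,\qquad\|w_i\|\leq3\sqrt n,\qquad|\det(a_1,\dots,a_n)|=L/\sqrt{n!}.
\]
In particular, $P_L$ has the $\delta$-distance property for $\delta=1/(3L\sqrt n)$.
\end{lem}

\begin{proof}
Let $\psi_0(x)=\sum_p|x_p|+\sum_{p<q}(|x_p-x_q|+|x_p+x_q|)$, and let $\psi_1$ be the sum of the absolute values of the functions \eqref{eq:cuts}. For $\varepsilon>0$, the function $\psi_0+\varepsilon\psi_1$ is linear on each cone and bends strictly convexly across each wall inside a chamber. For small $\varepsilon$ it also does so across the walls between chambers, because $\psi_0$ does. It is therefore convex, and it is the support function of a polytope with the stated normal fan. This fan is simplicial, so the polytope is simple.

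The bound on $\|a_i\|$ follows from \eqref{eq:expand} and $y_1(a_i)=L$. Each $\ip{w_i}{\cdot}$ is a function from \eqref{eq:cuts} up to sign, and the gradient of each $y_p$ has norm at most $\sqrt n$. This bounds $\|w_i\|$. In $y$-coordinates the generators have determinant $\pm L$, which gives the last formula.
\end{proof}

Let $c_0=1/(2\cdot48^2)$. Call a vertex of $P_L$ \textbf{good} if its generators satisfy $\ip{a_i}{a_{i'}}\geq c_0L^2$ for all $i,i'\in[n]$.

\begin{lem}\label{lem:good}
The external angles of the good vertices sum to at least $1/4$.
\end{lem}

\begin{proof}
Let $h=\lceil n/2\rceil$. Since $\Pr[|G_1|\geq1/2]>1/2$, we have $G^*_h\geq1/2$ with probability at least $1/2$. In that case $y_h(G)\geq\sqrt h\,G^*_h\geq\sqrt n/3$. Next, Jensen's inequality gives
\[
\E\,y_1(G)=\E\int_0^\infty\sqrt{\#\{i:|G_i|>t\}}\,dt\leq\sqrt n\int_0^\infty e^{-t^2/4}\,dt=\sqrt{\pi n}.
\]
By Markov's inequality, $y_1(G)\leq8\sqrt n$ with probability at least $3/4$. Hence $y_h(G)/y_1(G)\geq1/24$ with probability at least $1/4$.

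We claim that $v_G$ is good on this event. The coordinate $y_h$ varies by at most $1$ on each simplex of the slice. So every generator of $N_{v_G}$ has $y_h\geq L/24-1\geq L/48$. All inner products $\ip{r_p}{r_q}$ are nonnegative, and they are at least $1/2$ when $p,q\geq h$. By \eqref{eq:expand}, $\ip{a_i}{a_{i'}}\geq\frac12y_h(a_i)y_h(a_{i'})\geq c_0L^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dualtight}]
Take $P=P_L$ with $L=\lfloor1/(3\delta\sqrt n)\rfloor\geq48$, and put $j=k-1$. Since $L\geq1/(6\delta\sqrt n)$, it suffices to prove $s_k(P)\geq(c'Ln^2/k)^j$ for an absolute constant $c'>0$. For $k=n$ this follows from $s_n(P)=2^nn!\,L^{n-1}$. Assume from now on that $j\leq n-2$.

Fix a good vertex $v$, with generators $a_i$ and dual vectors $w_i$. Any $x=\sum_i\lambda_ia_i\in N_v$ has $\|x\|\leq L\sum_i\lambda_i$, so $\ip{x}{a_i}\geq c_0L\|x\|$ for all $i$. As $\E\|G\|\geq\sqrt n/2$, the centroid $\bar x=\E[G\mid G\in N_v]$ satisfies
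\[
\ip{\bar x}{a_i}\geq\rho:=c_0L\sqrt n/2\qquad\text{for all }i .
\]
The function $z\mapsto\Pr[G\in N_v+z]$ is log-concave by Pr\'ekopa's theorem \cite{Prekopa}, and the gradient of its logarithm at $0$ is $-\bar x$. Thus
\begin{equation}\label{eq:shift}
\Pr[G\in N_v+z]\leq\gamma(v)\,e^{-\ip{\bar x}{z}}\qquad\text{for all }z\in\R^n.
\end{equation}

We apply Lemma \ref{lem:collision} with $T$ Gaussian. The vectors $T\xi,T\xi'$ can be written as $\cos(\theta/2)G\pm\sin(\theta/2)G'$, where $G'$ is an independent copy of $G$. For $\theta<\pi$, both lie in $N_v$ exactly when
\[
G\in N_v+\tan(\theta/2)\sum_i|\ip{w_i}{G'}|\,a_i .
\]
Set $Z=\sum_i|\ip{w_i}{G'}|$. By \eqref{eq:shift}, $p_v(\theta)\leq\gamma(v)\,\E e^{-\theta\rho Z/2}$. Integrating over $\theta$ gives
\begin{equation}\label{eq:Iv}
I_v\leq\gamma(v)\,j!\,(2/\rho)^j\,\E Z^{-j}.
\end{equation}

It remains to show that $Z$ is rarely small. The vector $w_1$ is at distance $1/\|a_1\|$ from the span of $w_2,\dots,w_n$, and $\|a_1\|\geq c_0L$ because $v$ is good. The parallelepiped spanned by $w_2,\dots,w_n$ therefore has volume
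\[
J=\frac{\|a_1\|}{|\det(a_1,\dots,a_n)|}\geq c_0\sqrt{n!}.
\]
The Gaussian vector $(\ip{w_i}{G'})_{i=2}^n$ has density at most $(2\pi)^{-(n-1)/2}/J$. The $\ell_1$-ball of radius $t$ in $\R^{n-1}$ has volume $(2t)^{n-1}/(n-1)!$. Hence, for an absolute constant $C_0$,
\[
\Pr[Z\leq t]\leq\frac{t^{n-1}}{c_0\,(n-1)!\,\sqrt{n!}}\leq\left(\frac{C_0t}{n^{3/2}}\right)^{n-1}.
\]
Since $j\leq n-2$, integrating this tail bound yields
\[
\E Z^{-j}\leq\frac{n-1}{n-1-j}\left(\frac{C_0}{n^{3/2}}\right)^j\leq(j+1)\left(\frac{C_0}{n^{3/2}}\right)^j .
\]
Substituting into \eqref{eq:Iv} and using $(j+1)!\leq k^j$, we get $I_v\leq\gamma(v)\big(4C_0k/(c_0Ln^2)\big)^j$. Lemmas \ref{lem:collision} and \ref{lem:good} now give
\[
s_k(P)\geq\sum_{v\text{ good}}\frac{\gamma(v)^2}{I_v}\geq\frac14\left(\frac{c_0Ln^2}{4C_0k}\right)^j\geq\left(\frac{c_0Ln^2}{16C_0k}\right)^j. \qedhere
\]
\end{proof}

Two questions remain. Theorem \ref{thm:dualtight} does not cover values of $\delta$ much larger than $1/\sqrt n$, and we do not know whether Theorem \ref{thm:dual} is tight for constant $\delta$. Its first bound shows that a tight example for $k=2$ would need $2^{\Omega(n)}$ facets. We also do not know whether the bound $O(n^2)$ for totally unimodular matrices is attained.

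\begin{thebibliography}{99}

\bibitem{AffentrangerSchneider}
F.~Affentranger and R.~Schneider, \emph{Random projections of regular simplices}, Discrete Comput. Geom. \textbf{7} (1992), 219--226.

\bibitem{ByTheBook}
E.~Bach, A.~E. Black, S.~Huiberts, and S.~Kafer, \emph{Beyond smoothed analysis: Analyzing the simplex method by-the-book}, arXiv:2510.21613, 2025.

\bibitem{BlackCriado}
A.~E. Black and F.~Criado, \emph{Random shadows of fixed polytopes}, arXiv:2406.06936, 2024.

\bibitem{Bonifas}
N.~Bonifas, M.~Di~Summa, F.~Eisenbrand, N.~H\"ahnle, and M.~Niemeier, \emph{On sub-determinants and the diameter of polyhedra}, Discrete Comput. Geom. \textbf{52} (2014), 102--115.

\bibitem{Borgwardt}
K.~H. Borgwardt, \emph{The simplex method: A probabilistic analysis}, Springer, 1987.

\bibitem{BrunschRoglin}
T.~Brunsch and H.~R\"oglin, \emph{Finding short paths on polytopes by the shadow vertex algorithm}, Proceedings of ICALP, 2013, 279--290.

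\bibitem{DadushHahnle}
D.~Dadush and N.~H\"ahnle, \emph{On the shadow simplex method for curved polyhedra}, Discrete Comput. Geom. \textbf{56} (2016), 882--909. Numbering as in arXiv:1412.6705.

\bibitem{DonohoTanner}
D.~L. Donoho and J.~Tanner, \emph{Counting faces of randomly projected polytopes when the projection radically lowers dimension}, J. Amer. Math. Soc. \textbf{22} (2009), 1--53.

\bibitem{EdelsbrunnerGrayson}
H.~Edelsbrunner and D.~R. Grayson, \emph{Edgewise subdivision of a simplex}, Discrete Comput. Geom. \textbf{24} (2000), 707--719.

\bibitem{GassSaaty}
S.~Gass and T.~Saaty, \emph{The computational algorithm for the parametric objective function}, Naval Res. Logist. Quart. \textbf{2} (1955), 39--45.

\bibitem{KelnerSpielman}
J.~A. Kelner and D.~A. Spielman, \emph{A randomized polynomial-time simplex algorithm for linear programming}, Proceedings of STOC, 2006, 51--60.

\bibitem{McCoyTropp}
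M.~B. McCoy and J.~A. Tropp, \emph{From Steiner formulas for cones to concentration of intrinsic volumes}, Discrete Comput. Geom. \textbf{51} (2014), 926--963.

\bibitem{McMullen}
P.~McMullen, \emph{Inequalities between intrinsic volumes}, Monatsh. Math. \textbf{111} (1991), 47--53.

\bibitem{MoitraODonnell}
A.~Moitra and R.~O'Donnell, \emph{Pareto optimal solutions for smoothed analysts}, SIAM J. Comput. \textbf{41} (2012), 1266--1284.

\bibitem{Prekopa}
A.~Pr\'ekopa, \emph{On logarithmic concave measures and functions}, Acta Sci. Math. (Szeged) \textbf{34} (1973), 335--343.

\bibitem{SpielmanTeng}
D.~A. Spielman and S.-H. Teng, \emph{Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time}, J. ACM \textbf{51} (2004), 385--463.

\bibitem{Vershynin}
R.~Vershynin, \emph{High-dimensional probability}, Cambridge University Press, 2018.

\bibitem{Vitale}
R.~A. Vitale, \emph{The Wills functional and Gaussian processes}, Ann. Probab. \textbf{24} (1996), 2172--2178.

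\end{thebibliography}

\end{document}
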